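# Automata Learning from Preferences and Weak Feedback: Near-Linear Query Complexity Requires Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The REMAP algorithm of Hsiung, Biswas and Chaudhuri learns a Moore machine with $n$ states and $k$ ordered outputs from preference queries and at most $n+k-1$ equivalence queries. This guarantee assumes that every counterexample comes with its correct output. We study how much of it survives under *weak feedback*, where the teacher only points to a sequence that is labeled wrongly. For $k\ge 2n$, every deterministic learner needs $\Omega(kn^{0.03})$ equivalence queries, even with unlimited preference queries. In contrast, a polynomial-time randomized learner needs only $n+k^{1+o(1)}$, even if the teacher sees all its past coin tosses. The $o(1)$ cannot be removed, because every learner needs $\Omega(k\log n)$ queries in expectation.

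## 1 Introduction

Preference queries let a learner infer an automaton from a teacher who finds comparing behaviors easier than scoring them. Hsiung, Biswas and Chaudhuri [10] introduced this problem for Moore machines and solved it with REMAP. Their analysis still needs scores in one place: the teacher must supply the true output of each counterexample. They also describe weak feedback, which omits that output, and they leave feedback of varying strength to future work.

Consider what remains unknown under weak feedback. Preferences reveal the order of the output classes but not their values. Each counterexample rules out one value for one class, and the teacher chooses the class. Trying every value for every class takes up to about $nk$ queries, whereas the values carry at most $k$ bits of information. We ask whether the known order can bring the cost down to nearly linear.

The answer depends on randomness. We prove (a) a polynomially superlinear lower bound for deterministic learners, (b) an almost linear upper bound for a new randomized learner, RELABEL, and (c) a lower bound showing that no learner is linear. For $n=k/2$, the numbers of equivalence queries are as follows.

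| Feedback and learner | Lower bound | Upper bound |
|---|---|---|
| Strong | | $O(k)$ [10] |
| Weak, randomized | $\Omega(k\log k)$ | $k^{1+o(1)}$ |
| Weak, deterministic | $\Omega(k^{1.03})$ | $O(k^{1.5}\log^2k)$, given the preorder |

## 2 Background

***Moore Machines.*** A Moore machine $\langle Q,q_0,\Sigma^I,\Sigma^O,\delta,L\rangle$ computes $f(s)=L(\delta(q_0,s))$. We take $\Sigma^O=\{0,\dots,k-1\}$ and write $n$ for the number of states of the minimal target. A *class* is a nonempty set $f^{-1}(y)$, and $y$ is its *value*. There are $r\le\min(n,k)$ classes.

***The L\* Algorithm.*** We use the following form of Angluin's theorem [2], whose extension to several outputs is standard (see [10]). Let $g$ be computed by an $n$-state Moore machine. L\* queries values of $g$, compares them only for equality, and labels its hypotheses with values it has seen. It finds $g$ after at most $n-1$ counterexamples. If these have length at most $m$, it queries $O(|\Sigma^I|mn^2)$ sequences and runs in polynomial time.

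## 3 Problem Statement

The target $f$ is fixed before learning begins. A *preference query* on $(s,t)$ reveals whether $f(s)$ is less than, equal to, or greater than $f(t)$.

**Definition 1 (Weak Equivalence Query).** The learner submits any Moore machine $\hat f$. If $\hat f=f$, the teacher accepts and learning ends. Otherwise the teacher returns a sequence $c$ with $\hat f(c)\ne f(c)$, and nothing else.

The teacher may choose $c$ using $f$, $\hat f$ and the whole history, including all coins tossed so far. A learner must eventually have a hypothesis accepted. Its hypotheses need not agree with the preferences it has observed.

## 4 The RELABEL Algorithm

Like REMAP, RELABEL separates the structure of a hypothesis from its output values. It replaces REMAP's constraint solver with a recursive procedure that proposes values to try.

### 4.1 Listers

**Definition 2.** A *lister* receives a sequence of *requests*, each with a hidden integer value. It can compare the values of any two requests, and it answers each request with a finite set of integers. The sequence is *legal* if, once a request has been answered with a set containing its value, that value is never requested again.

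### 4.2 The Main Loop

The learner keeps a sorted list with one representative of each known class. Binary search with $O(\log k)$ preference queries finds the class of any sequence or shows that it is new. The learner can therefore run L\* on the map from sequences to classes. Each known class also has a queue of candidate values, initially empty.

**Algorithm 1 (RELABEL).** Repeat the following steps.

1. Let $H$ be the current L\* hypothesis, whose outputs are classes.
2. While some known class has an empty queue, send the lister a request whose hidden value is the value of that class. Enqueue the members of the answer that lie in $\Sigma^O$.
3. Replace each class in $H$ by the head of its queue, and submit the result. Stop if it is accepted.
4. Find the class $C$ of the counterexample $c$. If $H(c)\ne C$, give $c$ to L\*. Otherwise delete the head of the queue of $C$.

Step 4 deletes only wrong values. A queue containing the right value therefore never empties, and the requests are legal.

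### 4.3 Pools

The learner is never told that an individual guess is right. However, right guesses persist, so they can be spread by copying, as in epidemic protocols [7].

**Definition 3.** A *pool* has a finite set of *options* and a growing set of *members*, each holding one option. When a member *draws*, it takes a uniformly random option with probability $1/2$. Otherwise it copies the option of a uniformly random member, or takes a random option if the pool is empty. A member joins with its first draw and never leaves.

### 4.4 The Recursive Lister

Assume that $k$ exceeds a suitable constant. For smaller $k$, answer every request with $\Sigma^O$. Put

$$\ell=\lceil\log_2k\rceil,\qquad b=\lceil\sqrt{\ell\log_2\ell}\,\rceil,\qquad B=2^b,\qquad J=\lceil \ell/b\rceil,$$

$$M=\ell^8,\qquad N=B\ell^{15},\qquad \beta_j=2(J+1)!\,(MN)^j,\qquad a_j=J+1-j .$$

A *$j$-window* is a set $\{tB^j,\dots,(t+1)B^j-1\}$ for an integer $t$. For $j\ge1$ it consists of $B$ *subwindows*, which are $(j-1)$-windows at *positions* $0,\dots,B-1$.

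A *level-$j$ lister* is given $j$-windows $W_1,\dots,W_B$, possibly with repetitions, and serves at most $\beta_j$ requests. At level $0$ it always answers $W_1\cup\dots\cup W_B$. At level $j\ge1$, write $a=a_{j-1}$ and $\beta=\beta_{j-1}$. The lister then has three components.

***Tree.*** Each node $v$ has an interval $(\mathrm{lo}(v),\mathrm{hi}(v)]$, and the root has the whole line. A request goes to the leaf containing its value. A leaf serves $M$ *batches* of $\beta$ requests and is then *split* into $a$ children. Its *split points* $s_1\le\dots\le s_{a-1}$ are the values of ranks $M\beta/a,\dots,(a-1)M\beta/a$ among its requests. All of this needs only comparisons.

On the path from the root to $v$, let $\mathrm{up}(v)$ count the edges that enter a child other than the first. Let $\mathrm{dn}(v)$ count those that enter a child other than the last.

***Stamps.*** For each $i=0,\dots,b$, partition $W_1,\dots,W_B$ into groups of $2^i$ windows. These groups are the options of *pool $i$*. Nodes are created one at a time. When $v$ is created, do the following for each $i$.

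1. Make $v$ *$i$-marked* with probability $1/(M2^i)$. The root is always marked. A marked node joins pool $i$ and draws.
2. The *$i$-owner* of $v$ is its nearest $i$-marked ancestor, possibly $v$ itself. The owner's latest draw becomes the permanent *$i$-stamp* of $v$. Different draws count as different stamps, even if they yield the same group.
3. If $v$ and its $3\cdot2^i$ nearest proper ancestors all have the same $i$-stamp, the owner draws again.

***Batches.*** A separate *window pool* has options $W_1,\dots,W_B$. At the start of each batch, the leaf $v$ draws from this pool. It then starts $2b+3$ fresh level-$(j-1)$ listers, each on $B$ subwindows:

- one on all subwindows of the window just drawn;
- for each $i$, one on the subwindows at positions $\equiv\mathrm{up}(v)\pmod{2^i}$ in the windows of its $i$-stamp;
- for each $i$, one on the subwindows at positions $\equiv-\mathrm{dn}(v)\pmod{2^i}$ in the windows of its $i$-stamp.

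Every request of the batch goes to all these *sublisters* and is answered with the union of their answers.

RELABEL uses one level-$J$ lister, with every $W_t$ equal to $\{0,\dots,B^J-1\}\supseteq\Sigma^O$. Any request after the first $\beta_J$ is answered with $\Sigma^O$.

## 5 Theoretical Guarantees of RELABEL

The main step is that a lister prevents requests from concentrating in any of its windows.

**Lemma 1.** Let $0\le j\le J$. Suppose a level-$j$ lister receives a legal sequence of at most $\beta_j$ requests, chosen adaptively with knowledge of all past coins. For each of its windows $W$, the probability that at least $\beta_j/a_j$ requests have values in $W$ is at most

$$\delta_j=(2B^2\ell^{26})^j e^{-\ell^2}.$$

*Proof.* (Sketch; Appendix A has the full proof.) It suffices to show that few nodes have a split point in $W$. A node lying within one subwindow of $W$ cannot finish a batch after drawing $W$. It keeps that option, and other nodes copy it.

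Nodes spanning about $2^i$ subwindows form $O(B/2^i)$ paths. Along such a path, the two counters scan inward from both ends. If the stamp contains $W$, the scan lasts fewer than $3\cdot 2^i$ steps. The owner then keeps its group, and other owners copy it. ∎

**Theorem 1 (Query Complexity).** RELABEL always learns the target and runs in time polynomial in $n,k,m$ and $|\Sigma^I|$. Both in expectation and with probability at least $1-k^{-2}$, its number of weak equivalence queries is at most

$$n+k\cdot2^{O(\sqrt{\log k\,\log\log k})}.$$

*Proof.* At most $n-1$ counterexamples go to L\*, and each of the others deletes a value from a queue.

Every request lies in the top window, and $a_J=1$. By Lemma 1 there are fewer than $\beta_J$ requests, except with probability $\delta_J=2^{O(\ell)}e^{-\ell^2}\le k^{-2}$. Each answer of the lister has at most $B(2b+3)^J$ elements. The total number of values it supplies is therefore at most

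$$\beta_JB(2b+3)^J=B^{J+1}\ell^{O(J)}\le 2kB^2\ell^{O(J)}=k\cdot2^{O(\sqrt{\ell\log\ell})}.$$

In the exceptional case, each class receives $\Sigma^O$ at most once, which adds at most $k^2$ values. The running time is polynomial because both L\* and the processing of each request take polynomial time. ∎

## 6 Limits of Weak Feedback

The lower bounds use *chain targets* over the input alphabet $\{\sigma\}$. The states are $1,\dots,n$, with initial state $1$. The letter $\sigma$ takes state $i$ to $\min(i+1,n)$. State $i$ outputs $i-1+z_i$, where the integer *offsets* satisfy

$$0\le z_1\le\dots\le z_n<d,\qquad d=k-n+1 .$$

All chain targets induce the same preorder, so preference queries cannot distinguish them. The teacher *probes* state $i$ by returning $\sigma^{i-1}$. This *refutes* the offset $\hat f(\sigma^{i-1})-(i-1)$ at state $i$.

### 6.1 Deterministic Learners

**Theorem 2.** For all sufficiently large $n$ and all $k\ge2n$, every deterministic learner can be forced to make at least $kn^{0.03}/20$ weak equivalence queries on some $n$-state chain target.

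The learner gains by refuting runs of offsets that join end to end across successive states. We measure this progress by an area.

**Definition 4.** Let $R_i$ be the union of the real intervals $[z,z+1)$ over the offsets $z$ refuted at state $i$. A block $X$ of consecutive states $p,\dots,q$ *covers* $[x,y)$ if there are reals $x=t_{p-1}\le\dots\le t_q=y$ with $[t_{i-1},t_i)\subseteq R_i$ for all $i$. Put

$$\Phi(X)=2\cdot\mathrm{area}\{(x,y):x<y,\ X\text{ covers }[x,y)\}.$$

Subintervals of covered intervals are covered. A single state with at most $w$ refuted offsets has $\Phi\le w^2$.

**Lemma 2.** If $\Phi(X)<d^2$, the states of $X$ have a nondecreasing sequence of unrefuted offsets in $\{0,\dots,d-1\}$.

*Proof.* Set $z_{p-1}=0$, and let $z_i$ be the least integer $\ge z_{i-1}$ that is not refuted at $i$. Then $X$ covers $[0,z_q)$, so $z_q^2\le\Phi(X)<d^2$. ∎

The next inequality says that the learner cannot fully prepare for two futures at once, one in which a middle block is probed and one in which it is not.

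**Lemma 3.** Let $X,Y,Z$ be consecutive blocks. Write $XZ$ for $XYZ$ with the refutations in $Y$ erased. Then

$$\Phi(XZ)+\Phi(XYZ)\le\tfrac{64}{15}\big(\Phi(X)+\Phi(Z)\big)+4\,\Phi(Y).$$

*Proof.* Fix $I=[x,y)$. Define three kinds of indicators:

- $X_t$ indicates that $X$ covers the initial $t$-fraction of $I$;
- $Z_t$ indicates that $Z$ covers the final $t$-fraction of $I$;
- $Y_*$ indicates that $Y$ covers the middle quarter of $I$.

If $XYZ$ covers $I$, then one of $X_{3/8}$, $Z_{3/8}$, $Y_*$ equals $1$. If $XZ$ covers $I$, consider the point where the cover passes from $X$ to $Z$. According to its position, $X_{5/8}=1$, or $Z_{5/8}=1$, or $X_{3/8}=Z_{3/8}=1$. The maximum and minimum of two numbers add up to their sum, so

$$\mathbf 1[XZ\text{ covers }I]+\mathbf 1[XYZ\text{ covers }I]\le X_{3/8}+Z_{3/8}+X_{5/8}+Z_{5/8}+Y_* .$$

Integrate over $x<y$. The linear map from $(x,y)$ to the endpoints of a fixed fractional part of $I$ with relative length $t$ has determinant $t$. The coefficients are therefore $\frac83+\frac85=\frac{64}{15}$ and $4$. ∎

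*Proof of Theorem 2.* Let $p_{-1}=0$, $p_0=1$ and $p_h=2p_{h-1}+p_{h-2}$. For a positive integer $w$, define a random probing schedule $A_h$ on a block of $p_h$ states.

- $A_{-1}$ is empty, and $A_0$ probes its one state $w$ times.
- For $h\ge1$, divide the block into $X,Y,Z$ of sizes $p_{h-1},p_{h-2},p_{h-1}$. Run $A_{h-1}$ on $X$, and then independently on $Z$. Finally toss a fair coin, and on heads run $A_{h-2}$ on $Y$.

Answer the learner's equivalence queries by this schedule, ignoring for now whether any target agrees with the answers. If the learner makes no further equivalence query, the remaining probes refute nothing.

***Progress of the learner.*** Let $F_h$ be the supremum of $\mathbb E\,\Phi$ after $A_h$, over all deterministic learners and all preceding histories. The refutations in $X$ and $Z$ are fixed before the coin is tossed. Averaging its two outcomes with Lemma 3 gives

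$$F_h\le\tfrac{64}{15}F_{h-1}+2F_{h-2},\qquad F_{-1}=0,\quad F_0\le w^2 .$$

The number $\gamma=2.1664$ satisfies $\gamma^4\ge\frac{64}{15}\gamma^2+2$. Hence $F_h\le w^2\gamma^{2h}$.

***Length of the schedule.*** Let $S_h$ be the number of states probed, with mean $\mu_h$ and variance $v_h$. Then

$$\mu_h=2\mu_{h-1}+\tfrac12\mu_{h-2},\qquad v_h=2v_{h-1}+\tfrac12v_{h-2}+\tfrac14\mu_{h-2}^2 .$$

Since $\mu_0=1$ and $\mu_1=2$, we have $\mu_h\ge0.89\,\nu^h$ with $\nu=1+\sqrt{3/2}$. Also $\mu_h\ge2\mu_{h-1}\ge4\mu_{h-2}$, so induction gives

$$v_h\le\left(\tfrac1{60}+\tfrac1{960}+\tfrac1{64}\right)\mu_h^2=\mu_h^2/30 .$$

By Chebyshev's inequality, $\Pr[S_h<\mu_h/2]\le2/15$.

***Choice of a target.*** Take the largest $h$ with $p_h\le n$. Run $A_h$ on the first $p_h$ states with $w=\lfloor d/(2\gamma^h)\rfloor$. We have $0.8(1+\sqrt2)^h\le p_h\le(1+\sqrt2)^h$ and $d>k/2\ge p_h$. For large $n$ this gives $w\ge1$, and hence $w\ge k/(8\gamma^h)$.

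Markov's inequality gives $\Pr[\Phi\ge d^2]\le1/4$. Some outcome of the coins therefore has both $\Phi<d^2$ and $S_h\ge\mu_h/2$. Fix that outcome. Lemma 2 supplies unrefuted offsets, which we extend to all $n$ states by repeating the last one.

Every answer given was valid for the resulting target. The learner cannot have stopped early, so it made at least

$$wS_h\ge0.055\,k\,(\nu/\gamma)^h$$

queries. Finally, $\nu/\gamma>1.0268>(1+\sqrt2)^{0.03}$ and $n<(1+\sqrt2)^{h+1}$. Thus $(\nu/\gamma)^h\ge n^{0.03}/1.0268$, which proves the bound. ∎

### 6.2 Randomized Learners

**Theorem 3.** Let $k\ge n$. Every randomized learner can be forced to make at least $\frac12(k-n)\lfloor\log_2(n+1)\rfloor$ weak equivalence queries in expectation on some chain target.

*Proof.* Let $h=\lfloor\log_2(n+1)\rfloor$. Arrange the first $2^h-1$ states as a complete binary search tree, and give the other states offset $k-n$. The root has range $[0,k-n]$. A node with range $[x,y]$ takes a uniformly random integer offset $z$ in it, and its children receive ranges $[x,z]$ and $[z,y]$. The teacher probes the first wrongly labeled tree node in breadth-first order, whenever there is one.

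Fix a node $v$, the learner's coins, and the offsets of all nodes before $v$. This fixes the range $[x,y]$ of $v$. Until a hypothesis is right at $v$ and at all earlier nodes, every answer is determined by the fixed data. The guesses at $v$ in hypotheses that are right at all earlier nodes thus form a fixed sequence.

The offset of $v$ is uniform in its range, so $v$ is probed at least $(y-x)/2$ times in expectation. At each of the $h$ depths, the lengths $y-x$ sum to $k-n$. Summing over nodes gives the bound on average over targets, and hence for some target. ∎

### 6.3 A Deterministic Upper Bound

The exponent $0.03$ in Theorem 2 cannot be raised above $1/2$ on chain targets.

**Theorem 4.** Suppose the preorder of the target is known and has $r\ge2$ classes. Then a deterministic learner needs only $O(k\sqrt r\log^2r)$ weak equivalence queries.

*Proof.* Divide $\Sigma^O$ into $D=\lceil\sqrt r\rceil$ *bands* of at most $\lceil k/D\rceil$ consecutive values. Classes work in *teams* of consecutive classes, starting with a single team.

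A class tries the values of its assigned band in turn. If all are refuted, the band is *exhausted* for the team. A class needing an assignment takes an unexhausted band with the fewest teammates on it. When all bands are exhausted, the team is halved and both halves start afresh.

A team whose values lie in one band is never halved. Hence fewer than $D$ teams are halved at each depth. There are $O(D\log r)$ teams in all, of total size $O(r\log r)$.

In a team of $g$ classes, order the bands by time of exhaustion, with unexhausted bands last. Consider the final assignment to the band that is $U$th from the end. At that moment at least $U$ bands were unexhausted, and all earlier assignees of this band were still on it. The band therefore received at most $1+g/U$ assignments.

Summing over bands and teams gives $O(D^2\log r+r\log^2r)$ assignments. Each costs at most $\lceil k/D\rceil$ queries. ∎

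## 7 Related Work

***Automata Learning from Preferences.*** The model, the notion of weak feedback, and the separation of symbolic from concrete hypotheses come from [10]. Its successor QUINTIC [11] accepts weak feedback and treats more general quantitative automata. It tests concrete hypotheses exhaustively and guarantees completeness and minimality. For weak feedback with $n=\Theta(k)$, we know of no earlier polynomially superlinear lower bound and no earlier almost linear upper bound.

***Lower Bounds for Automata Learning.*** Balcázar et al. [4] and Kruger et al. [13] prove lower bounds that come from an unknown transition structure. In our hard instances the transitions and the preorder are both known.

***Bandit Feedback.*** Weak feedback is called bandit feedback in online learning. Auer and Long [3] showed that it costs a factor $O(k\log k)$ in general, which is tight for some concept classes [9, 14]. Braverman et al. [5] prove analogous bounds for equivalence queries with symmetric teachers. For our targets with $n=k/2$, these general bounds are at least quadratic.

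Filmus et al. [8] separate randomized from deterministic bandit learners when the instance is chosen before the prediction is drawn. Our separation holds for a fixed target even though the teacher first sees the entire hypothesis. Theorems 2 and 4 also place the bandit Littlestone dimension [6] of the nondecreasing maps $\{1,\dots,n\}\to\{0,\dots,n\}$ between $\Omega(n^{1.03})$ and $O(n^{1.5}\log^2n)$.

***Asynchronous Task Allocation.*** A class that the teacher stops probing resembles a processor that may be either slow or dead. The least-loaded rule in Theorem 4 and its harmonic analysis are borrowed from the Write-All problem [1, 12]. The copying rule in our pools is a form of pull-based epidemic spreading [7].

## 8 Conclusion

REMAP's linear bound on equivalence queries cannot be extended to weak feedback by any learner. Deterministic learners lose a polynomial factor, while randomized learners lose only a factor $k^{o(1)}$.

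Three questions remain open. We have not determined the deterministic exponent, which lies between $1.03$ and $1.5$ when $n=k/2$ and the preorder is known. The constants in RELABEL are far too large for practice, and we do not know whether polylogarithmic overhead is possible. Finally, both of our learners may submit hypotheses that contradict known preferences, and we do not know whether this is necessary.

## A Technical Appendix

We first analyze pools and then prove Lemma 1.

**Proposition 1.** Suppose a pool has at most $P$ options and never more than $P$ members. Fix an option $o$. Each member is declared *safe* or not before its first draw, and a safe member holding $o$ never draws again. Then, under any adaptive schedule, safe members make fewer than $4P\ell^2$ draws, except with probability $(P+1)e^{-\ell^2}$.

*Proof.* Let $s$ be the number of safe members holding $o$. It never decreases. Given the past, a safe draw increases it with probability at least $(s+1)/(2P)$.

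Let $V_t=1/(s+1)$ after the $t$th safe draw, with $V_0=1$, and let $V_t=0$ if there is no such draw. Then

$$\mathbb E[V_{t+1}\mid\text{past}]\le V_t\Big(1-\frac{s+1}{2P(s+2)}\Big)\le V_t\Big(1-\frac1{4P}\Big).$$

If the $t$th safe draw occurs, then $V_t\ge1/(P+1)$. Apply Markov's inequality with $t=4P\ell^2$. ∎

***Proof of Lemma 1.*** We use induction on $j$. At level $0$, the window $W$ is a single value contained in every answer. It is requested at most once, and $\beta_0/a_0\ge2$.

Let $j\ge1$, $a=a_{j-1}\ge2$ and $\beta=\beta_{j-1}$. Since $k$ is large, we have $\ell>43$ and $a,b<\ell$. At most $N$ nodes are split, so the tree has at most $aN+1\le\ell N$ nodes. Put

$$P_i=\frac{2\ell N}{M2^i}=\frac{2B\ell^8}{2^i}.$$

For the analysis, halt the run immediately, before any further split or draw, if either of the following occurs.

- **(H1)** A sublister receives $\beta/a$ requests in one of its windows.
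- **(H2)** Some pool $i$ is about to exceed $P_i$ members.

Each sublister sees a legal sequence, because its answers are contained in the answers of its parent. Apply the induction hypothesis conditionally on the history at its creation. A union bound over sublisters and their windows bounds the probability of (H1) by

$$\ell N\cdot M(2b+3)\cdot B\,\delta_{j-1}\le B^2\ell^{26}\delta_{j-1}.$$

The number of $i$-marked nonroot nodes is dominated by a binomial variable of mean $P_i/2\ge\ell^8$. By Chernoff's bound, (H2) has probability at most $(b+1)e^{-\ell^2}$. Everything below concerns the run up to its halt, if any.

Let $\iota(s)$ be the position of the subwindow of $W$ containing $s$. Set $\iota(s)=-1$ below $W$ and $\iota(s)=B$ above $W$. For a node $v$, put

$$x(v)=\iota(\mathrm{lo}(v)),\qquad y(v)=\iota(\mathrm{hi}(v)).$$

The *span* of $v$ is $y(v)-x(v)$. The spans of the children of a node sum to its span. Call $v$ *inner* if $x(v)\ge0$ and $y(v)\le B-1$. Descendants of inner nodes are inner.

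Let $G$ be the number of nodes with a split point in $W$. Steps 1–4 bound $G$.

***Step 1: Scanning along a path.*** Let $v_0,\dots,v_t$ be a downward path whose $i$-stamps all contain $W$. If $0\le x\le B-1$ throughout the path, we claim that

$$\mathrm{up}(v_t)-\mathrm{up}(v_0)<x(v_t)-x(v_0)+2^i.\tag{1}$$

Along an edge, $x-\mathrm{up}$ drops by at most one. It drops only if the edge enters a nonfirst child and $x$ is unchanged.

Suppose $x(v)\equiv\mathrm{up}(v)\pmod{2^i}$ at a split node $v$ of the path. Then subwindow $x(v)$ was given to a sublister in each batch of $v$. As (H1) has not occurred, this subwindow contains fewer than $M\beta/a$ of the requests at $v$. No request at $v$ lies below it, so $s_1$ lies above it. Every nonfirst child therefore has larger $x$.

It follows that $\lfloor(x-\mathrm{up})/2^i\rfloor$ never decreases along the path, which proves (1).

Symmetrically, at least $M\beta/a$ requests at a split node are $\ge s_{a-1}$. So if $0\le y\le B-1$ throughout the path, then $\lceil(y+\mathrm{dn})/2^i\rceil$ never increases, and

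$$\mathrm{dn}(v_t)-\mathrm{dn}(v_0)<y(v_0)-y(v_t)+2^i.\tag{2}$$

Every edge increases at least one counter. Adding (1) and (2) gives

$$t<3\cdot2^i\quad\text{whenever }v_0\text{ is inner with span at most }2^i.\tag{3}$$

***Step 2: Nodes that are not inner.*** Such a node, if counted by $G$, satisfies $x<B=y$ or $x=-1<y$.

The nodes with $x<B=y$ form one path. Whenever a node of this path has a split point in $W$, the next node is a nonfirst child with $x\ge0$. The only option of pool $b$ contains $W$, so (1) with $i=b$ applies below the first counted node. From there on, $\mathrm{up}$ grows by at most $2B-2$. The path thus has fewer than $2B$ counted nodes.

The same argument with (2) handles $x=-1<y$. These nodes contribute at most $4B$ to $G$ in total.

***Step 3: Inner nodes of span zero.*** Declare these nodes safe in the window pool. All requests at such a node lie in one subwindow of $W$. If the node draws $W$, it cannot complete that batch without causing (H1), so it never draws again.

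Apply Proposition 1 with $P=\ell N$. Each safe node that is split has made $M$ draws. Outside the exceptional event of the proposition, at most $4\ell^3N/M=4B\ell^{10}$ such nodes are split.

***Step 4: Inner nodes of positive span.*** For $0\le i\le b$, say that an inner node has *type $i$* if its span lies in $(2^{i-1},2^i]$. A node of type $i$ has at most one child of type $i$, so these nodes form disjoint maximal paths.

Spans decrease weakly down the tree, so the top of one such path is never an ancestor of the top of another. The spans of the tops therefore sum to less than $B$. Hence there are at most $2B/2^i$ paths.

A node's type is determined before its marks are drawn. For each path, in order of creation, the probability that it begins with $M2^i\ell^2$ nodes that are not $i$-marked is at most $e^{-\ell^2}$. Outside these events, at most $2BM\ell^2=2B\ell^{10}$ nodes of type $i$ have no $i$-mark at or above them on their own path.

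Every other node of type $i$ has its $i$-owner on its own path. Declare the members of pool $i$ that have type $i$ safe. Suppose a safe member draws the group containing $W$. To draw again, it would need a path of $3\cdot2^i$ edges in its subtree, all of whose nodes carry that stamp. This contradicts (3).

Proposition 1 therefore applies with $P=P_i$. Outside its exceptional event, there are fewer than $4P_i\ell^2$ safe draws.

The type-$i$ descendants of a safe owner lie on one path. Nodes of that path with the same stamp are consecutive, since they are created in order and a replaced stamp never returns. There are at most $3\cdot2^i+1\le4\cdot2^i$ of them, because the owner then draws again. The number of nodes of type $i$ is thus at most

$$2B\ell^{10}+4\cdot2^i\cdot4P_i\ell^2=34B\ell^{10}.$$

***Step 5: Counting requests.*** Suppose the run did not halt and no exceptional event occurred. Steps 2–4 give

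$$G\le4B+4B\ell^{10}+34(b+1)B\ell^{10}\le42B\ell^{11}.$$

At any node, the requests in $W$ occupy consecutive ranks. A split node with no split point in $W$ therefore served at most $M\beta/a$ of them. The remaining requests in $W$ were served by the $G$ counted nodes or by final leaves meeting $W$. There are at most $(a-1)G+1$ such leaves.

Hence the number of requests in $W$ is at most

$$M\beta\Big(\frac Na+aG+1\Big)<\frac{M\beta N}{a-1}=\frac{\beta_j}{a_j}.$$

The strict inequality holds because $a(a-1)(aG+1)\le43B\ell^{14}<N$.

Event (H2) and the exceptional events of Steps 3 and 4 have total probability at most $B^2\ell^{26}e^{-\ell^2}$. Adding (H1), the failure probability is at most $2B^2\ell^{26}\delta_{j-1}=\delta_j$. ∎
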